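# Push-sum under directed infinite flow is highly undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the directed infinite flow property is enough for the push-sum algorithm to reach average consensus. For independent random graphs, we show that it is enough whenever the flows across cuts are approximately reciprocal in expectation. Our main result is that no checkable condition gives a full characterization. Given a finite family of directed graphs, deciding whether push-sum converges on every sequence from the family with directed infinite flow is $\Pi^1_1$-complete. The problem therefore lies outside the arithmetical hierarchy. For ordinary consensus dynamics the same question is also undecidable, but it is only $\Sigma^0_2$-complete. The gap is caused by the auxiliary states of push-sum, which can carry out an infinite computation while tending to zero.

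## 1 Introduction

Averaging over a network with one-way links is a basic subroutine in distributed optimization, learning and estimation. The standard tool is the push-sum algorithm of Kempe, Dobra and Gehrke [2]. Each node splits a value and an auxiliary weight among its out-neighbors, and reports the ratio of the two.

Push-sum is known to converge when the graphs are strongly connected over windows of bounded length [3] or of slowly growing length [5]. It also converges on stationary ergodic sequences with irreducible mean [4]; see [6, 7] for rates. Rezaienia, Gharesifard, Linder and Touri [1] isolated the weakest candidate condition, the *directed infinite flow property*, which asks only that every cut be crossed infinitely often in each direction. They proved convergence under two further hypotheses: a restriction on the growth of the windows, and a lower bound on the weights that holds infinitely often. Their model was the theory of consensus dynamics, where infinite flow suffices once interactions are suitably reciprocal [8, 9, 10]. Algorithms that store their entire history need nothing beyond directed infinite flow [11]. This leaves the question of which networks make that property sufficient for push-sum.

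We describe a network by the finite family of graphs that it can produce. For consensus dynamics under unrestricted switching, Blondel and Olshevsky [12] gave a decidable necessary and sufficient condition on the family; see also [13]. Undecidability is known for boundedness of general matrix products [14] and for several problems on probabilistic automata [15, 16, 17], all of them arithmetical. We know of no earlier undecidability result for push-sum, or for consensus dynamics with self-loops.

Our main result, Theorem 3, is that sufficiency of directed infinite flow for push-sum is $\Pi^1_1$-complete, even with the usual equal splitting and a fixed number of graphs. Thus no criterion built from computable tests and finitely many quantifiers over numbers or finite matrix products can characterize it. Two other theorems place this result. Theorem 1 gives a broad sufficient condition, which covers the $B$-irreducible sequences of [1]. Theorem 2 shows that the question remains undecidable, but becomes arithmetical, for consensus dynamics and for push-sum under the weight hypothesis of [1].

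Several ingredients are borrowed. Recurrent computations as a source of high undecidability come from Harel [18] and Alur and Henzinger [19]. Storing a counter $c$ as $2^{-c}$ is standard for hybrid systems [20]. Theorem 1 adapts a growing-set argument from deterministic consensus [24], and Proposition 2 is close in spirit to the analysis of probabilistic Büchi automata in [17]. The new step is to make the weights of push-sum enforce an exact infinite computation, although every node that stores information must be overwritten infinitely often.

Sections 2 and 3 set up the problem. Section 4 treats random graphs and Section 5 treats ergodicity. Section 6 proves the main theorem, and Section 7 concludes. Two auxiliary lemmas are in the Appendix.

## 2 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$, $\bar S$ for the complement of $S$, $\mathbf 1$ for the all-ones vector, and $A'$ for the transpose of $A$. The symbol $\|\cdot\|$ denotes the $1$-norm and the matrix norm that it induces.

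### 2.1 Graph theory

All graphs are directed, contain every self-loop, and have no parallel edges. The matrix of a graph on $[n]$ is

$$W_{ij}=\begin{cases}1/d_j^{\rm out}&\text{if there is an edge from $j$ to $i$},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

Conversely, the graph of a nonnegative matrix $W$ has an edge from $j$ to $i$ when $W_{ij}>0$.

### 2.2 Sequences of stochastic matrices

A *family* is a finite set of rational column-stochastic $n\times n$ matrices with positive diagonals. It is a *graph family* if all its members have the form (1). We put $W(t:s)=W(t)\cdots W(s)$.

Following [1], a sequence $\{W(t)\}$ has the *directed infinite flow property* if $\sum_t\sum_{i\in S,j\in\bar S}W_{ij}(t)=\infty$ for every nontrivial $S\subset[n]$. A sequence from a family with this property is called *admissible*. Equivalently, the edges that occur infinitely often form a strongly connected graph.

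If all entries in some row of a column-stochastic matrix $W$ are at least $c$, then subtracting $c$ from that row shows that

$$\|Wv\|\le(1-c)\|v\|\qquad\text{whenever }\mathbf 1'v=0.\tag{2}$$

### 2.3 Computability

A property is *arithmetical* if it is obtained from a decidable relation by finitely many quantifiers over integers. The patterns $\exists\forall$ and $\forall\exists\forall$ define the classes $\Sigma^0_2$ and $\Pi^0_3$. A property is $\Pi^1_1$ if it asserts that an arithmetical condition holds for all infinite integer sequences. Hardness and completeness refer to computable reductions. A $\Pi^1_1$-complete property is not arithmetical. The *hyperarithmetical* sequences include the computable ones, and any sequence computable from a hyperarithmetical one is hyperarithmetical. We use three known results.

**Fact 1** (Kleene; see [21, Ch. 16]). Let $\mathcal R_0,\mathcal R_1,\dots$ be the standard list of recursively enumerable sets of finite sequences of nonnegative integers. A *$\kappa$-branch* is an infinite sequence whose nonempty initial segments all belong to $\mathcal R_\kappa$. The set of $\kappa$ with no branch is $\Pi^1_1$-complete. Moreover, some $\kappa$ has branches but no hyperarithmetical branch.

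**Fact 2.** A *probabilistic automaton* consists of finitely many rational column-stochastic $s\times s$ matrices $M_a$, the initial state $1$, and a set of accepting states. Its *value* is the supremum, over finite products of the $M_a$, of the mass carried from state $1$ to the accepting states. The property of having value less than one is undecidable [15], and is $\Sigma^0_2$-complete [16].

**Fact 3** (Sacks and Tanaka; see [22]). A $\Pi^1_1$ set of binary sequences with positive fair-coin measure has a hyperarithmetical member.

## 3 Problem Statement

Given $x(0)\in\mathbb R^n$ with average $\bar x$, the push-sum algorithm is

$$x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad y(0)=\mathbf 1,$$

with estimates $z_i(t)=x_i(t)/y_i(t)$. It *succeeds* on a sequence if $z(t)\to\bar x\mathbf 1$ for every $x(0)$. Each $z_i(t+1)$ is a convex combination of the entries of $z(t)$. Hence convergence to $\bar x\mathbf 1$ along a subsequence implies convergence.

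We study three properties of a family.

- **(P)** Push-sum succeeds on every admissible sequence.
- **(Y)** Push-sum succeeds on every admissible sequence with $\limsup_t\min_i y_i(t)>0$.
- **(C)** On every admissible sequence, every solution of $x(t+1)=W(t)'x(t)$ converges to a multiple of $\mathbf 1$.

The hypothesis in (Y) is the weight hypothesis of [1]. For a graph family, the dynamics in (C) is the equal-neighbor consensus rule on the reversed graphs.

**Example 1.** Besides self-loops, let $G_1$ have the edges $2\to1$ and $4\to3$, let $G_2$ have $2\to3$ and $4\to1$, and let $G_3$ have $1\leftrightarrow2$ and $3\leftrightarrow4$. In stage $k=1,2,\dots$, apply $G_1$ for $k$ steps, then $G_2$, then $G_3$. This sequence is admissible, and $y=\mathbf 1$ after every stage. A state $x=(a,a,b,b)'$ keeps its form over stage $k$, with $b-a$ multiplied by $1-2^{-k-1}$. The product of these factors is positive, so (Y) fails. In particular, the restriction on windows in [1, Proposition 4] cannot be dropped.

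## 4 Random Push-Sum

We first observe that (P) is also the question of almost sure convergence.

**Proposition 1.** *A family has property (P) if and only if push-sum succeeds almost surely for every independent random sequence from the family that is almost surely admissible. One may require each member of the family to have positive probability at each time.*

*Proof.* Necessity is immediate. For the converse, take an admissible sequence on which push-sum fails. Independently for each $t\ge0$, replace its $t$th term by a uniformly chosen member of the family with probability $2^{-t-2}$. Almost surely there are finitely many replacements, so the result is admissible. With probability at least $1/2$ there are none. ∎

Now let $\{W(t)\}$ be the matrices (1) of independent random graphs. Links within one graph may be dependent. Let $p_t(S)$ be the probability that some edge enters $S$ from $\bar S$ at time $t$. The following condition is a version of the approximate reciprocity of [10].

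**Assumption 1.** There is $\beta<\infty$ such that, for every nontrivial $S$ and every finite time interval $I$,

$$\sum_{t\in I}p_t(\bar S)\le\beta\Big(1+\sum_{t\in I}p_t(S)\Big).$$

**Theorem 1.** *Under Assumption 1, if the directed infinite flow property holds almost surely, then push-sum succeeds almost surely.*

*Proof.* Fix $s<T$ and a node $i$. Put $S_T=\{i\}$. For $t=T-1,\dots,s$, let $S_t$ consist of $S_{t+1}$ and its in-neighbors at time $t$. Define $\mu_T=1$ and

$$\mu_t=\min_{j\in S_t}[W(T-1:t)]_{ij}.$$

The entry $[W(T-1:t)]_{ij}$ is the average of $[W(T-1:t+1)]_{il}$ over the out-neighbors $l$ of $j$, with the empty product equal to the identity. Thus $\mu_t\ge\mu_{t+1}/n$ always, and $\mu_t\ge\mu_{t+1}$ if no edge enters or leaves $S_{t+1}$. If $X_i$ counts the times at which an edge does enter or leave, then $\mu_s\ge n^{-X_i}$.

There are at most $n-1$ entry times. Since $S_{t+1}$ is independent of $W(t)$, it follows that $\mathbb E\sum_t p_t(S_{t+1})\le n-1$. The set $S_{t+1}$ takes at most $n-1$ nontrivial values, each on an interval. Applying Assumption 1 on those intervals bounds the expected number of exit times:

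$$\mathbb E\sum_t p_t(\bar S_{t+1})\le2\beta(n-1).$$

So $\mathbb EX_i\le(2\beta+1)(n-1)$. Put $L=4n^2(2\beta+1)$. By Markov's inequality, all the $X_i$ are at most $L$ with probability at least $3/4$.

By directed infinite flow and the self-loops, $W(T-1:s)$ is almost surely positive for all large $T$. Choose a deterministic $T$ for which it is positive with probability at least $3/4$. Then, with probability at least $1/2$, all its entries are at least $n^{-L}$.

Repeat this construction on consecutive intervals. By independence, almost surely infinitely many of them have this property. Over each such interval the nonincreasing quantity $\|x-\bar xy\|$ contracts by the factor $1-n^{-L}$, by (2), and at its end $y\ge n^{-L}\mathbf 1$. Hence $z\to\bar x\mathbf 1$ along a subsequence, which suffices. ∎

The $B$-irreducible sequences of [1], whose nonzero link probabilities are at least $\epsilon$, satisfy Assumption 1 with $\beta=2B/\epsilon$. Theorem 1 also gives (P) for every graph family in which each edge of each graph lies on a cycle of that graph.

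## 5 Ergodicity

Call a finite product of members of a family *connected* if the graphs of its factors have a strongly connected union. Let $\mathcal C$ be the closure of the set of connected products. It is compact.

**Proposition 2.**

1. *Property (C) fails if and only if $\mathcal C$ contains an idempotent of rank at least two. In that case (P) fails too.*
2. *Property (Y) fails if and only if $\mathcal C$ contains such an idempotent with no zero row.*

*In particular, (P) implies (C), and (C) implies (Y).*

*Proof.* Let $E\in\mathcal C$ be idempotent of rank at least two. Given $\varepsilon>0$, choose connected products $B_k$ with $\sum_k\|B_k-E\|\le\varepsilon$. By telescoping, both $B_k\cdots B_1$ and $B_1\cdots B_k$ are within $\varepsilon$ of $E$. Listing the factors of $B_1,B_2,\dots$, with either order inside the blocks, gives an admissible sequence.

The matrix $E'$ fixes a nonconstant vector, so (C) fails for small $\varepsilon$. The matrix $E$ fixes a nonzero vector $x(0)$ with zero sum. For this initial state $x(t)$ does not tend to zero, and since $y\le n\mathbf 1$, (P) fails. If $E$ has no zero row, then at the ends of the blocks $y$ is close to the positive vector $E\mathbf 1$, so (Y) fails.

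Conversely, suppose that a sequence violates (Y). Choose $0=t_0<t_1<\cdots$ with $y(t_j)\ge\delta\mathbf 1$ for some $\delta>0$. By a diagonal argument that retains $t_0$, we may assume that the limits

$$E_i=\lim_{j\to\infty}W(t_j-1:t_i),\qquad E=\lim_{i\to\infty}E_i$$

exist. They belong to $\mathcal C$. Letting $j\to\infty$ in $E_i=E_jW(t_j-1:t_i)$ gives $E_i=EE_i$, and therefore $E=E^2$. Since $EE_0\mathbf 1=E_0\mathbf 1\ge\delta\mathbf 1$, the matrix $E$ has no zero row. If $E$ had rank one, the columns of $E_0$ would be equal, and $z(t_j)\to\bar x\mathbf 1$ for every $x(0)$. This is a contradiction.

If a sequence violates (C), apply the same argument to $W(t_i)\cdots W(t_j-1)$. It gives $E_i=E_iE$ and $E=E^2$. If $E$ had rank one, consensus would be approached along the times $t_j$, and hence along all times. ∎

**Theorem 2.** *For graph families, property (C) is $\Sigma^0_2$-complete. Property (Y) is $\Sigma^0_2$-hard and belongs to $\Pi^0_3$. In particular, both are undecidable and arithmetical.*

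*Proof.* The rank of an idempotent equals its trace. By Proposition 2 and compactness, (C) fails exactly when, for every rational $\varepsilon>0$, some connected product $B$ satisfies

$$\|B^2-B\|<\varepsilon,\qquad\operatorname{tr}B>3/2.$$

Property (Y) fails exactly when, for some rational $\delta>0$, the same holds with the extra requirement $B\mathbf 1\ge\delta\mathbf 1$. This proves the upper bounds.

For hardness, take a probabilistic automaton with $s$ states. We construct a family for which (C) and (Y) both hold if the value is less than one, and both fail otherwise. Fact 2 and Lemma A.1 then finish the proof.

There are two *sides*. Each has a *store* and $2s$ *working nodes* $(i,b)\in[s]\times\{0,1\}$, of which $(1,0)$ is the *entry*. The following idempotent column-stochastic matrices act in the same way on both sides, and fix every node not mentioned.

- $T_a$ moves the mass of the nodes $(\cdot,0)$ to the nodes $(\cdot,1)$ according to $M_a$.
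- $T_{\rm back}$ moves $(i,1)$ to $(i,0)$.
- $T_{\rm reset}$ moves every working node to the entry of its side.
- $T_{\rm spread}$ spreads every working node uniformly over the working nodes of its side.
- $T_{\rm stop}$ moves $(i,b)$ to its own store if $i$ is accepting, and otherwise divides it equally between the two stores.

The family consists of the matrices $(I+T)/2$, for $T$ in this list, and one more matrix $F$. Under $F$, a store keeps half of its mass and sends half to its entry. A working node keeps half and sends a quarter to each store.

*Suppose that the value is one.* We have $((I+T)/2)^k\to T$, and the graphs of $F$ and $T_{\rm spread}$ have a strongly connected union. Hence $\mathcal C$ contains

$$T_{\rm spread}\,F\,T_{\rm stop}\,(T_{\rm back}T_{a_l})\cdots(T_{\rm back}T_{a_1})\,T_{\rm reset}$$

for every word $a_1\cdots a_l$. Let the accepted mass of the word tend to one. The limit matrix sends half of the mass of each node to its own store, and spreads the other half uniformly over the working nodes of its side. It is idempotent, has rank two, and has no zero row. So (C) and (Y) fail.

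*Suppose that the value is $v<1$,* and put $c=(1-v)/(2s)$. Place unit mass at an entry, and apply any product of the matrices $T$, followed by $F$. We claim that each store then holds at least $c/4$.

If $T_{\rm stop}$ does not occur, each store receives $1/4$. Otherwise, consider the last reset or spread before the first $T_{\rm stop}$, or the start if there is none. At that moment the entry holds mass at least $1/(2s)$, and this mass then follows a word of the automaton. Mass at least $c$ is therefore rejected. Each store receives at least $c/2$ and keeps half of it under $F$, which proves the claim.

A product of the matrices $(I+T)/2$ is a convex combination of products of the $T$, so the claim holds for it too. Starting from any node, one occurrence of $F$ leaves at least $1/4$ in a store, and the next puts at least $1/8$ on an entry. After a third, each store holds at least $c/32$. By (2), any product containing $F$ three times contracts zero-sum vectors by the factor $1-c/32$.

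Every connected product contains $F$, since no other matrix has an edge leaving a store. An idempotent $E=E^3$ in $\mathcal C$ thus strictly contracts zero-sum vectors, and so has rank one. Hence (C) and (Y) hold. ∎

## 6 Convergence of Push-Sum

Proposition 2 describes (C) and (Y) through finite products. The main theorem shows that (P) has no such description.

**Theorem 3.** *For graph families, property (P) is $\Pi^1_1$-complete. There is an absolute constant $k_0$ such that hardness holds for families of at most $k_0$ graphs that have property (C) and in which all out-degrees are equal.*

The construction has an *observer* node whose weight decays geometrically. The observer can keep a wrong estimate only if the nodes that send to it are much lighter than it is. We arrange that a sequence meets this requirement forever only by simulating an infinite run of a counter program.

### 6.1 Counter programs

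A *program* has $d$ counters with values in $\mathbb Z_{\ge0}$, a parameter $\kappa$, and a finite set $Q$ of states with a successor relation. Each state carries one of these instructions:

- do nothing;
- increment $c_j$;
- set $c_j$ to $\kappa$;
- decrement $c_j$, which is allowed only if $c_j\ge1$;
- test $c_j$ for zero, which is allowed only if $c_j=0$.

A *run* is an infinite sequence of states and counter values in which each step moves to a successor state and executes its instruction, which must be allowed. Given $Q_*\subseteq Q$, a run is *recurrent* if it visits $Q_*$ infinitely often.

Lemma A.2 provides one program, a set $Q_*$ and a state $q^\circ$, all independent of $\kappa$, with the following properties.

- **(a)** States have grades in $\mathbb Z_3$, and passing to a successor raises the grade by one.
- **(b)** Every path of positive length from $Q_*$ to $Q_*$ contains a zero test of every counter.
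- **(c)** If a $\kappa$-branch exists, there is a recurrent run from $q^\circ$ with all counters initially zero.
- **(d)** A $\kappa$-branch can be computed from any recurrent run, whatever its initial state and counters.

We represent the counter value $c$ by $\xi=2^{-c}$. If the instruction of $q$ does not concern counter $j$, put $\varphi_{q,j}(\xi)=\xi$. Otherwise put

$$\varphi_{q,j}(\xi)=\xi/2,\qquad 2^{-\kappa},\qquad 2\xi,\qquad 2-\xi$$

for an increment, an assignment, a decrement and a zero test, respectively. The instruction is allowed exactly when $\varphi_{q,j}(2^{-c})\le1$. In that case this number represents the new value of the counter.

Let $m=2d+1$, index $\mathbb R^m$ by $r\in\{-d,\dots,d\}$, and write $|\nu|=\sum_r\nu_r$. For $|\nu|>0$ and $j\in[d]$, define

$$(A_q\nu)_0=0,\qquad(A_q\nu)_j=\frac{|\nu|}{d}\,\varphi_{q,j}\Big(\frac{d\nu_j}{|\nu|}\Big),\qquad(A_q\nu)_{-j}=\frac{|\nu|}{d}-(A_q\nu)_j.\tag{3}$$

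Since each $\varphi_{q,j}$ is affine, $A_q$ is a matrix. Its columns sum to one and its entries are at least $-2$.

### 6.2 The family

The nodes are a *hub* $h$, the *observer* $o$, a *flag* $f$, and a *gate* $(q,r)$ for each $q\in Q$ and $-d\le r\le d$. Their number is $N=m|Q|+3$. Put

$$\Lambda=40d\,2^\kappa,\qquad\theta=3(\Lambda-1),\qquad\eta=\frac1{4N}.$$

Then $\Lambda A_q$ has integer entries and $\Lambda\ge4(3m+1)$. Let $D$ be the least positive multiple of $2\Lambda$ with $2^{D/2}\ge4mN2^\theta$.

We specify each matrix by the fractions of their mass that nodes keep and send. A node is *refilled* if the hub sends it the fraction $\eta$. All mass not otherwise assigned goes to the hub, or stays there. For each pair $(q,r)$, the matrix $W_{q,r}$ acts as follows.

| Node | Fraction kept | Other action |
|---|---|---|
| observer | $2^{-\theta}$ | |
| gate $(q,r)$ | $2^{1-\theta}$ | sends $2^{-\theta}$ to the observer |
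| gate $(q,u)$ with $u\ne r$ | $2^{-\theta}$ | sends $2^{-\theta}$ to the observer |
| gate $(\tilde q,u)$ with $\tilde q$ a successor of $q$ | $2^{-\Lambda([A_{\tilde q}]_{ur}+3)}$ | |
| any other gate | $1/4$ | is refilled |
| flag | $1/4$ | is refilled if $q\in Q_*$ |

There is also a starting matrix $W_\circ$. Under it, the gates of $q^\circ$ keep $2^{-2D}$, and all other gates keep $1/4$ and are refilled. The flag keeps $1/4$, the observer keeps $2^{-\theta}$, and the hub sends $2^{-\theta}$ to the observer.

These $m|Q|+1$ matrices form a family $\mathcal F_\kappa$, computable from $\kappa$. In each of them, every entry in the row of the hub is at least $1/2$. By (2) and Proposition 2, $\mathcal F_\kappa$ has property (C). Moreover, $y_h(t)\ge1$ for all $t$, and a node that has just been refilled has weight in $[\eta,N]$.

Let $\Gamma(t)$ be the set of nodes other than $o$ that send to $o$ at time $t$, and define

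$$\rho(t)=\frac{\sum_{v\in\Gamma(t)}y_v(t)}{y_o(t)}.$$

Each of these nodes sends the fraction $2^{-\theta}$, so

$$y_o(t)=2^{-\theta t}\prod_{s<t}\big(1+\rho(s)\big).\tag{4}$$

### 6.3 The simulation

The proof of Theorem 3 rests on four lemmas.

**Lemma 1.** *Push-sum succeeds on every admissible sequence from $\mathcal F_\kappa$ with $\sum_t\rho(t)=\infty$.*

*Proof.* By (2), $x(t)-\bar xy(t)\to0$. Since $y_h\ge1$, we get $z_h(t)\to\bar x$.

We use an elementary fact twice. If $u(t+1)=(1-\alpha_t)u(t)+\alpha_tw(t)$, where $\alpha_t\in[0,1]$, $\sum_t\alpha_t=\infty$ and $w(t)\to\bar x$, then $u(t)\to\bar x$.

A gate or the flag receives mass only from itself and from the hub. Its estimate obeys such a recursion with $w=z_h$, and $\alpha_t\ge\eta/N$ at every refill. Admissibility forces infinitely many refills, so its estimate tends to $\bar x$.

The estimate of the observer obeys the recursion with $\alpha_t=\rho(t)/(1+\rho(t))$, where $w(t)$ is a convex combination of estimates of other nodes. Since $\sum_t\alpha_t=\infty$, it also tends to $\bar x$. ∎

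Let $q_0,q_1,\dots$ be a path of the successor relation. A sequence *follows* this path if there are times $1\le t_0<t_1<\cdots$ such that:

- only the matrices $W_{q_k,r}$ are used during *phase $k$*, the interval $[t_k,t_{k+1})$;
- the matrix $W(t_0-1)$ refills the gates of $q_1$.

Let $\nu^k_r$ be the number of uses of $W_{q_k,r}$ in phase $k$, so that $|\nu^k|=t_{k+1}-t_k$. Define the *slack*

$$\sigma_k=3|\nu^k|-\theta t_k.$$

Since $\theta+3=3\Lambda$, we have

$$\sigma_{k+1}-\sigma_k=3\big(|\nu^{k+1}|-\Lambda|\nu^k|\big).\tag{5}$$

The next lemma shows that the counts in one phase set a budget for each matrix of the next phase.

**Lemma 2.** *Suppose that a sequence follows $q_0,q_1,\dots$. For $k\ge0$ and $t$ in phase $k+1$, put*

$$b_r(t)=\Lambda(A_{q_{k+1}}\nu^k)_r+\sigma_k-\#\{s\in[t_{k+1},t):W(s)=W_{q_{k+1},r}\}.$$

*Then*

$$\eta\,2^{-\theta t-b_r(t)}\le y_{(q_{k+1},r)}(t)\le N\,2^{-\theta t-b_r(t)}.$$

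*Proof.* The gate $(q_{k+1},r)$ is refilled by $W(t_k-1)$. For $k=0$ this is assumed. For $k\ge1$ it holds because, by (a), $q_{k+1}$ is neither $q_{k-1}$ nor a successor of $q_{k-1}$. So the weight of the gate at time $t_k$ lies in $[\eta,N]$.

The gate receives nothing from other nodes in phases $k$ and $k+1$. Phase $k$ multiplies its weight by $2^{-\ell}$, where

$$\ell=\Lambda(A_{q_{k+1}}\nu^k)_r+3\Lambda|\nu^k|=\theta t_{k+1}+\Lambda(A_{q_{k+1}}\nu^k)_r+\sigma_k.$$

Each step of phase $k+1$ multiplies the weight by $2^{-\theta}$, with an extra factor of $2$ when $W_{q_{k+1},r}$ is used. ∎

**Lemma 3.** *If a $\kappa$-branch exists, then push-sum fails on some admissible sequence from $\mathcal F_\kappa$.*

*Proof.* By (c), there is a recurrent run $(q_k,c^k)$ with $q_0=q^\circ$ and $c^0=0$. Define stochastic vectors $p^k$ by

$$p^k_0=0,\qquad p^k_j=2^{-c^k_j}/d,\qquad p^k_{-j}=\big(1-2^{-c^k_j}\big)/d.$$

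By (3), $p^{k+1}=A_{q_{k+1}}p^k$. Put

$$U_0=D,\qquad U_{k+1}=\Lambda U_k+2^kD.$$

By induction, $U_k$ is a multiple of $d\,2^{\kappa+k}$ and $U_k\le D^{k+1}$. Since $c^k_j\le\kappa+k$, the vector $\nu^k=U_kp^k$ has nonnegative integer entries.

Use $W_\circ$ at time $0$, and set $t_0=1$. In phase $k$, use each $W_{q_k,r}$ exactly $\nu^k_r$ times, in any order. This sequence follows $q_0,q_1,\dots$.

The sequence is admissible. Every node sends to the hub at every step. By (a), every gate is refilled in at least one of any three consecutive phases. The flag is refilled infinitely often because the run is recurrent. Finally, some gate sends to the observer infinitely often.

We have $\sigma_0=3D-\theta$, so (5) gives $\sigma_k=3\cdot2^kD-\theta$. Throughout phase $k+1$,

$$b_r(t)\ge\sigma_k-(U_{k+1}-\Lambda U_k)\,p^{k+1}_r\ge2^{k+1}D-\theta.$$

By (4), $y_o(t)\ge2^{-\theta t}$. Lemma 2 therefore gives

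$$\rho(t)\le mN\,2^{\theta-2^kD}\qquad\text{for $t$ in phase $k$},$$

when $k\ge1$. The bound also holds for $k=0$, since the gates of $q^\circ$ have weight $2^{-2D}$ at time $1$ and phase $0$ lasts $D$ steps.

Since $U_k\le D^{k+1}\le2^{2^kD/2}$, the choice of $D$ yields

$$\sum_{t\ge1}\rho(t)\le mN2^\theta\sum_{k\ge0}2^{-2^kD/2}\le2mN\,2^{\theta-D/2}\le\frac12.$$

Also $\rho(0)=1$. By (4), $y_o(t)\le2\sqrt e\,2^{-\theta t}<4\cdot2^{-\theta t}$.

Let $x(0)$ be the unit vector of the observer. Then $x_o(t)\ge2^{-\theta t}$, so $z_o(t)>1/4$ for all $t$. However, $\bar x=1/N\le1/12$. ∎

For the converse we must handle arbitrary sequences, which need not use their budgets in full.

**Lemma 4.** *If push-sum fails on an admissible sequence from $\mathcal F_\kappa$, then some $\kappa$-branch is computable from that sequence.*

*Proof.* By Lemma 1, $\sum_t\rho(t)<\infty$. Thus $\rho(t)\to0$, and (4) gives $y_o(t)=O(2^{-\theta t})$. Implied constants below may depend on $\kappa$ and on the sequence.

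*Step 1: the sequence follows a path.* Each use of $W_\circ$ gives $\rho(t)\ge1/N$, so there are only finitely many such uses. Suppose that $W(t-1)=W_{q,r}$ and $W(t)=W_{\tilde q,u}$, where $\tilde q$ is neither $q$ nor a successor of $q$. Then the gates of $\tilde q$ have just been refilled, and $\rho(t)\ge\eta/N$. This too happens only finitely often.

The state cannot be eventually constant, since its gates would never again be refilled. After discarding an initial segment, the sequence therefore follows a path $q_0,q_1,\dots$. The flag is refilled infinitely often, so this path visits $Q_*$ infinitely often.

*Step 2: the budgets are used almost in full.* By Lemma 2 and $\rho(t)\to0$, we have $b_r(t)\ge1$ for all $r$ and all large $t$. Apply this at the last step of phase $k+1$. For large $k$ and all $r$, we obtain

$$\Delta^k_r:=\nu^{k+1}_r-\Lambda(A_{q_{k+1}}\nu^k)_r\le\sigma_k.\tag{6}$$

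Taking $r=0$ shows that $\sigma_k\ge0$. The columns of $A_{q_{k+1}}$ sum to one, so (5) reads

$$\sigma_{k+1}-\sigma_k=3\sum_r\Delta^k_r.$$

Together with (6), this gives $\sigma_{k+1}\le(3m+1)\sigma_k$. Since $\sigma_{k+1}\ge0$, it also gives $\sum_r\Delta^k_r\ge-\sigma_k/3$. Using (6) once more, we get $|\Delta^k_r|\le m\sigma_k$.

On the other hand, $\sigma_k\ge0$ means that $|\nu^k|\ge(\Lambda-1)t_k$, and hence $t_{k+1}\ge\Lambda t_k$. The phases therefore grow faster than the slack:

$$\frac{\sigma_k}{|\nu^k|}=O\Big(\Big(\frac{3m+1}{\Lambda}\Big)^k\Big)=O(4^{-k}).$$

Consequently the stochastic vectors $p^k=\nu^k/|\nu^k|$ satisfy

$$p^{k+1}=A_{q_{k+1}}p^k+O(4^{-k}).\tag{7}$$

*Step 3: a tail of the path is a run.* Fix a counter $j$ and put $\xi_k=d\,p^k_j$. Coordinates $j$ and $-j$ of (7), with $p^{k+1}_{-j}\ge0$, give

$$\xi_{k+1}=\varphi_{q_{k+1},j}(\xi_k)+O(4^{-k}),\qquad\varphi_{q_{k+1},j}(\xi_k)\le1+O(4^{-k}).\tag{8}$$

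In particular, $\xi_k\le1+O(4^{-k})$.

By (b), there are arbitrarily large $l$ such that $q_l$ tests counter $j$ for zero. For such an $l$, (8) gives $2-\xi_{l-1}\le1+O(4^{-l})$. Hence $\xi_{l-1}$, and then also $\xi_l$, equals $1+O(4^{-l})$.

Fix a large such $l$. Give the counter the value $c^l=0$, and let the instructions of $q_{l+1},q_{l+2},\dots$ act on it. We show by induction that each instruction is allowed and that

$$\delta_k:=\big|2^{c^k}\xi_k-1\big|\le\tfrac14\qquad(k\ge l).$$

Suppose that this holds up to $k$. If $c^k=0$, then $\xi_k\ge3/4$, and a decrement would give $\varphi_{q_{k+1},j}(\xi_k)\ge3/2$. If $c^k\ge1$, then $\xi_k\le5/8$, and a zero test would give $\varphi_{q_{k+1},j}(\xi_k)\ge11/8$. Both contradict (8) when $l$ is large. So the next instruction is allowed.

For each allowed instruction, the definition of $\varphi_{q,j}$ shows that

$$\big|2^{c^{k+1}}\varphi_{q_{k+1},j}(\xi_k)-1\big|\le\delta_k.$$

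Since $c^{k+1}\le\kappa+k+1$, (8) gives $\delta_{k+1}\le\delta_k+O(2^{-k})$, with a constant independent of $l$. Thus $\delta_{k+1}=O(2^{-l})$, which is at most $1/4$ if $l$ was chosen large enough. This completes the induction.

Do this for each counter. From the largest of the $d$ starting indices on, the path and the counter values form a recurrent run. This run is computable from the matrix sequence and finitely many integers. By (d), so is a $\kappa$-branch. ∎

*Proof of Theorem 3.* Admissibility is an arithmetical condition on a sequence. So is the success of push-sum, because by linearity it suffices to consider the $n$ unit vectors as initial states. Hence (P) belongs to $\Pi^1_1$.

By Lemmas 3 and 4, $\mathcal F_\kappa$ has property (P) exactly when there is no $\kappa$-branch. It has property (C), and its size $k_0=m|Q|+1$ does not depend on $\kappa$. Lemma A.1 computably turns it into a graph family of the same size, with equal out-degrees, and preserves the truth values of (P) and (C). Fact 1 completes the proof. ∎

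Theorems 2 and 3 imply that no computable transformation of networks reduces (P) to (C) or to (Y). The construction also shows that the failure of (P) can be invisible to every simulation.

**Corollary 1.** *There is a graph family without property (P) for which push-sum succeeds on every computable admissible sequence. Moreover, if any algorithm with access to fair coins generates a sequence from this family, then the probability that the sequence is admissible and push-sum fails is zero.*

*Proof.* Choose $\kappa$ with branches but no hyperarithmetical branch, and apply Lemma A.1 to $\mathcal F_\kappa$. By Lemma 3, (P) fails. By Lemma 4, no admissible sequence on which push-sum fails is hyperarithmetical.

For a given algorithm, the coin sequences that produce such a sequence form an arithmetical set. If that set had positive measure, it would have a hyperarithmetical member by Fact 3. The output for that member would be hyperarithmetical, a contradiction. ∎

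## 7 Conclusion

Directed infinite flow guarantees convergence of push-sum on independent random graphs whose flows are approximately reciprocal. Identifying all finite families for which it guarantees convergence is $\Pi^1_1$-complete, and this is strictly harder than the corresponding problem for consensus dynamics. The theorem concerns conditions on families, and does not exclude criteria that examine an individual infinite sequence.

Three questions remain open. We have not determined the exact level of (Y), which is $\Sigma^0_2$-hard and lies in $\Pi^0_3$. We do not know whether two graphs suffice in Theorem 3. Finally, the construction uses exact splitting fractions, and the problem may change if convergence is required for all time-varying fractions that are bounded away from zero on the given edges.

## 8 Appendix

**Lemma A.1.** *From any family one can compute a graph family of the same size in which all out-degrees are equal, together with a bijection between the two families. Corresponding sequences agree as to admissibility, the value of $\min_iy_i(t)$, the success of push-sum, and consensus of the transposed dynamics. In particular, each of (P), (Y) and (C) holds for one family exactly when it holds for the other.*

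*Proof.* Let the matrices be $N\times N$. Choose an integer $K$ such that $KW_{uv}$ is an integer, at least $2$, for every nonzero entry of every member $W$. To $W$ associate the graph on $[N]\times\mathbb Z_K$ with the edges

$$(v,a)\to(u,a+s),\qquad0\le s<KW_{uv}.$$

It has every self-loop and no parallel edges, and all out-degrees equal $K$. Each set $\{u\}\times\mathbb Z_K$ is strongly connected in it, because $KW_{uu}\ge2$. Hence a sequence is admissible exactly when the corresponding sequence of graphs is.

Let $\omega$ be a primitive $K$th root of unity, and put $\hat x^{(l)}_u=K^{-1}\sum_a\omega^{la}x_{(u,a)}$. One step of push-sum on the graph multiplies $\hat x^{(l)}$ by the matrix

$$W^{(l)}_{uv}=\frac1K\sum_{0\le s<KW_{uv}}\omega^{ls}.$$

We have $W^{(0)}=W$. For $l\ne0$ in $\mathbb Z_K$, every nonempty sum contains two distinct roots of unity. So there is $\zeta<1$, depending only on the family, with $|W^{(l)}_{uv}|\le\zeta W_{uv}$.

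It follows that $y_{(u,a)}(t)=y_u(t)$, where $y_u$ is the weight for the original sequence. It also follows that $|\hat x^{(l)}_u(t)|\le\zeta^t\|x(0)\|_\infty\,y_u(t)$ for $l\ne0$. Fourier inversion gives

$$z_{(u,a)}(t)=\frac{\hat x^{(0)}_u(t)}{y_u(t)}+O(\zeta^t).$$

The first term is the estimate of the original system started from $\hat x^{(0)}(0)$. This initial vector is arbitrary and has the same average as $x(0)$. So push-sum succeeds on one sequence exactly when it succeeds on the other.

For the transposed dynamics, mode $0$ is multiplied by $W'$, and every other mode contracts by the factor $\zeta$ in the maximum norm. This proves the assertion about consensus. ∎

**Lemma A.2.** *There is a program with properties (a)–(d) of Section 6.1.*

*Proof.* Code finite sequences by nonnegative integers through a computable bijection that sends the empty sequence to $0$. Let $q_*$ be a state that does nothing. Starting from $q_*$, with counter $1$ holding the code of a sequence $w$, the program performs the following round.

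1. Empty counters $2,\dots,d$, one after another.
2. Move the content of counter $1$ to counter $2$.
3. Set counter $3$ to $\kappa$, and raise counter $4$ to an arbitrary value $a$.
4. Enumerate $\mathcal R_\kappa$ until all nonempty initial segments of the extended sequence $wa$ have appeared.
5. Write the code of $wa$ into counter $1$, and return to $q_*$.

Steps 4 and 5 compute a partial recursive function of counters $2$, $3$ and $4$. For large enough $d$, they can be carried out by one fixed counter machine [23]. Its conditional instruction is implemented by two successor states, a zero test and a decrement.

The loops in steps 1 and 2 are left only through zero tests, which gives (b). Choosing the terms of a branch in step 3 gives (c). After its first visit to $q_*$, any recurrent run consists of complete rounds. The successive contents of counter $1$ at $q_*$ then code longer and longer initial segments of a $\kappa$-branch, which gives (d).

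Finally, replace the set of states by its product with $\mathbb Z_3$, and let every transition add one to the second coordinate. With $Q_*=\{q_*\}\times\mathbb Z_3$ and $q^\circ=(q_*,0)$, this gives (a) and preserves the other properties. ∎
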